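# A Short Proof of Convergence for Moving Target Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Target Monte Carlo (MTMC) runs the Metropolis-Hastings algorithm against an approximation of the target that is updated during the run. Ying, Mao and Mosegaard proved by coupling that it is ergodic if its kernels mix uniformly and change less and less. In this paper, we prove their theorem in a few lines. We stop the adaptation at time $n$, take $k$ more steps, and observe that the limiting error as $n\to\infty$ does not depend on $k$. For $k=0$ this is the error of MTMC, and for suitable $k$ it is small by hypothesis. The same observation gives the law of large numbers.

## 1 Introduction

We are interested in sampling from a distribution $p$ whose density is expensive to evaluate. The MTMC algorithm of Ying, Mao and Mosegaard [1] accepts or rejects each candidate using a cheap approximation $a_n$ of $p$, which it refines after every acceptance. Since $a_n$ depends on the whole past, the samples do not form a Markov chain. The main result of [1], Theorem 4.6 there, says that their distribution still converges to $p$ under two conditions.

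Results of this type have been proved in two ways. The first is the coupling construction of Roberts and Rosenthal [2], which is followed in [1] and extended in [3, 4, 5]. The second writes the error accumulated over a window of iterations as a telescoping sum and estimates its terms. It appears in the work of Andrieu and Moulines [6], Andrieu and Thoms [7] and Atchadé, Fort, Moulines and Priouret [8]. Fort, Moulines and Priouret [9, Theorem 2.1] also allow the stationary distribution to move, as it does in MTMC. The telescoping proofs are the shortest we know, and they are the closest to ours.

In this paper, we need neither a coupling nor a sum over a window. We compare only two consecutive times and pass to the limit at once. This shows that a certain number $\ell_k$ does not depend on $k$, and the theorem follows by evaluating it at two values of $k$. The one-step comparison itself is not new: as we recall them, the telescoping sums in [6, 7] have terms of exactly this kind. Our contribution is to use it as an invariance statement, which we have not seen elsewhere.

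Sections 2 and 3 recall the algorithms. Subsection 4.1 introduces the frozen chain, and Subsection 4.2 proves the theorem and the law of large numbers. Section 5 records a finite-time bound, and Section 6 compares the proofs.

## 2 Markov Chain Monte Carlo (MCMC)

Let $(\mathcal H,\sigma(\mathcal H))$ be the state space. Given a target density $a$ and a proposal density $Q$, the Metropolis-Hastings algorithm [10, 11] draws a candidate $\mathbf y\sim Q(\mathbf x,\cdot)$ from its current position $\mathbf x$. It moves to $\mathbf y$ with probability
$$
\min\Big(1,\frac{a(\mathbf y)\,Q(\mathbf y,\mathbf x)}{a(\mathbf x)\,Q(\mathbf x,\mathbf y)}\Big)
$$
and otherwise stays at $\mathbf x$. This defines a Markov kernel with stationary distribution $a$.

*Notation.* For a Markov kernel $P$ and a bounded measurable function $f$, we write $Pf(\mathbf x)=\int f(\mathbf y)\,P(\mathbf x,d\mathbf y)$. The $k$-step kernel is $P^k$, and $P^0$ is the identity.

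## 3 Moving Target Monte Carlo (MTMC)

The algorithm starts from a point $X_0=\mathbf x$ and an approximation $a_0$. Iteration $n$ has two parts:

1. Draw $X_{n+1}$ from $P_n(X_n,\cdot)$, where $P_n$ is the Metropolis-Hastings kernel with target $a_n$.
2. If the candidate was accepted, evaluate the true density there and update $a_n$ to $a_{n+1}$. Otherwise keep $a_{n+1}=a_n$.

Let $\mathcal G_n=\sigma(a_0,\dots,a_n,X_0,\dots,X_n)$ be the history. The kernel $P_n$ is random, and as usual $P_n(\mathbf y,B)$ is taken to be jointly measurable in the history $\mathcal G_n$ and the point $\mathbf y$. The only property of the algorithm that we use is the transition rule
$$
\mathbf E\big[g(X_{n+1})\mid\mathcal G_n\big]=P_ng(X_n). \tag{3.1}
$$
It holds for every bounded function $g$ that is $\mathcal G_n\otimes\sigma(\mathcal H)$-measurable, so $g$ may depend on the past. For indicators of product sets, (3.1) is step 1 above, and the monotone class theorem gives the general case.

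## 4 Proof of Convergence

### 4.1 The Frozen Chain

First, we fix the distance.

**Definition 4.1.** The total variation distance between probability measures $m_1$ and $m_2$ on $\mathcal H$ is
$$
\|m_1-m_2\|=\sup_{B\in\sigma(\mathcal H)}|m_1(B)-m_2(B)|.
$$

If $f:\mathcal H\to[0,1]$ is measurable, then $f=\int_0^1\mathbf 1_{\{f>t\}}\,dt$, and hence $|\int f\,dm_1-\int f\,dm_2|\le\|m_1-m_2\|$. This gives the following standard estimate.

**Lemma 4.2.** *Let $P$ and $R$ be Markov kernels with $\|P(\mathbf y,\cdot)-R(\mathbf y,\cdot)\|\le D$ for all $\mathbf y$. Then $|P^kf-R^kf|\le kD$ for every measurable $f:\mathcal H\to[0,1]$ and every $k\ge0$.*

*Proof.* The case $k=0$ is trivial. In the identity
$$
P^{k+1}f-R^{k+1}f=(P-R)P^kf+R(P^kf-R^kf),
$$
the first term has modulus at most $D$, and the second has modulus at most $kD$ by induction. ∎

Now, suppose we run MTMC up to time $n$ and then take $k$ further steps with the kernel frozen at $P_n$. The final point has distribution
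$$
\mu_{n,k}(B)=\mathbf E\big[P_n^k(X_n,B)\big].
$$
In particular, $\mu_{n,0}$ is the distribution of $X_n$.

### 4.2 The Proof

**Definition 4.3.** For the chain started from $(\mathbf x,a_0)$, let $TV(\mathbf x,a_0,n)=\|\mu_{n,0}-p\|$. The MTMC chain is *ergodic* if $TV(\mathbf x,a_0,n)\to0$ for every $\mathbf x$ and $a_0$.

The idea of the proof is that the first frozen step is a true step of the algorithm. Thus $\mu_{n,k+1}$ and $\mu_{n+1,k}$ differ only in whether the last $k$ steps use $P_n$ or $P_{n+1}$. For fixed $k$, this difference disappears in the limit.

**Theorem 4.4** (Ying, Mao and Mosegaard [1, Theorem 4.6]). *Consider the random variables*
$$
\delta(m)=\|a_m-p\|,\qquad D_m=\sup_{\mathbf y\in\mathcal H}\|P_{m+1}(\mathbf y,\cdot)-P_m(\mathbf y,\cdot)\|.
$$
*Assume that the following hold for every start $(\mathbf x,a_0)$.*

1. *For every $\epsilon>0$ there is $N=N(\epsilon)\in\mathbb N$ such that, almost surely,*
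$$
\|P_m^N(\mathbf y,\cdot)-p\|\le\epsilon+\delta(m)\quad\text{for all }\mathbf y\text{ and }m,
$$
*and $\delta(m)\to0$ in probability.*
2. *$D_m\to0$ in probability.*

*Then the MTMC chain is ergodic.*

*Proof.* Since $D_n$ and $\delta(n)$ lie in $[0,1]$, their expectations tend to $0$. Set
$$
\ell_k=\limsup_{n\to\infty}\|\mu_{n,k}-p\|.
$$
By (3.1) with $g=P_n^k(\cdot,B)$, we have $\mu_{n,k+1}(B)=\mathbf E[P_n^k(X_{n+1},B)]$. Lemma 4.2 then gives
$$
|\mu_{n+1,k}(B)-\mu_{n,k+1}(B)|
=\Big|\mathbf E\big[P_{n+1}^k(X_{n+1},B)-P_n^k(X_{n+1},B)\big]\Big|
\le k\,\mathbf E[D_n]. \tag{4.1}
$$
The right hand side does not depend on $B$ and tends to $0$, so $\ell_k=\ell_{k+1}$ for every $k$. For $\epsilon>0$ and $N=N(\epsilon)$, the first condition now yields
$$
\limsup_{n\to\infty}TV(\mathbf x,a_0,n)=\ell_0=\ell_N\le\epsilon+\lim_{n\to\infty}\mathbf E[\delta(n)]=\epsilon .
$$
As $\epsilon$ is arbitrary, the chain is ergodic. ∎

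*Remark.* The uniformity of $N(\epsilon)$ in $\mathbf y$ and $m$ is part of the hypothesis in [1]: it is spelled out before the statement there and used in the proof. Convergence in probability includes the cases where $\delta(m)$ and $D_m$ tend to $0$ surely or almost surely. The statement in [1] also records that $a_m$ is stationary for $P_m$, which we did not need.

*Remark.* The equality $\ell_0=\ell_k$ used only the second condition. Under that condition alone, the chain is therefore ergodic if and only if $\inf_k\ell_k=0$ for every start.

Next, we obtain the law of large numbers of [1, Proposition 4.8] by applying the same idea to time averages.

**Proposition 4.5.** *Under the conditions of Theorem 4.4, every bounded measurable $e:\mathcal H\to\mathbb R$ satisfies*
$$
\frac1n\sum_{j=1}^n e(X_j)\longrightarrow\int_{\mathcal H}e\,dp
$$
*in $L^1$, and hence in probability.*

*Proof.* After an affine change, we may assume $0\le e\le1$. Set
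$$
S_{n,k}=\frac1n\sum_{j=1}^nP_j^ke(X_j),\qquad
L_k=\limsup_{n\to\infty}\mathbf E\Big|S_{n,k}-\int e\,dp\Big|.
$$
Fix $k$. By (3.1), the variables $\xi_j=P_j^ke(X_{j+1})-P_j^{k+1}e(X_j)$ are martingale differences. They are orthogonal and bounded by $1$, so $\mathbf E|\xi_0+\dots+\xi_{n-1}|\le\sqrt n$. By Lemma 4.2,
$$
\big|P_{j+1}^ke(X_{j+1})-P_j^{k+1}e(X_j)-\xi_j\big|\le kD_j .
$$
We sum over $0\le j<n$. The two boundary terms $P_0^{k+1}e(X_0)$ and $P_n^{k+1}e(X_n)$ differ by at most $1$, so
$$
\mathbf E|S_{n,k}-S_{n,k+1}|\le\frac1n+\frac1{\sqrt n}+\frac kn\sum_{j=0}^{n-1}\mathbf E[D_j]\longrightarrow0 .
$$
Thus $L_k=L_{k+1}$. For $N=N(\epsilon)$, the first condition gives $|S_{n,N}-\int e\,dp|\le\epsilon+\frac1n\sum_{j=1}^n\delta(j)$. Hence $L_0=L_N\le\epsilon$ for every $\epsilon>0$. ∎

Splitting an increment into a martingale difference and an adaptation error is the usual device for such laws; see [6] and the exposition of Laitinen and Vihola [12]. There it is applied to a solution of Poisson's equation, which is not required here.

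## 5 Rate of Convergence

In this section, we sum (4.1) instead of passing to the limit. This returns a bound of the kind given by the telescoping proofs [7, 8, 9], and we include it to make the relation explicit.

**Proposition 5.1.** *Assume the first condition of Theorem 4.4 and let $N=N(\epsilon)$. For all $n\ge N$,*
$$
TV(\mathbf x,a_0,n)\le\epsilon+\mathbf E[\delta(n-N)]+\sum_{k=1}^{N-1}k\,\mathbf E[D_{n-1-k}].
$$

*Proof.* By (4.1), $\|\mu_{n-k,k}-\mu_{n-k-1,k+1}\|\le k\,\mathbf E[D_{n-1-k}]$ for $0\le k<N$. These inequalities link $\mu_{n,0}$ to $\mu_{n-N,N}$, and $\|\mu_{n-N,N}-p\|\le\epsilon+\mathbf E[\delta(n-N)]$. The triangle inequality finishes the proof. ∎

## 6 Discussion

The complete proof of Theorem 4.4 consists of the transition rule (3.1), the one-line induction of Lemma 4.2 and the comparison (4.1).

The proofs in [1, 2] select an event on which $N$ successive adaptations are smaller than $\epsilon/N^2$. On this event they construct a second chain by induction, couple it to a third random variable, and add up the failure probabilities. None of these steps is needed here.

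The gain over the telescoping proofs is smaller, since the one-step estimate is shared with them. They fix a window of $N$ iterations, decompose the error across it, and control the resulting sum. In [9], this also involves the distance from each kernel in the window to the first one. Taking the limit before iterating removes the window, the decomposition and the sum, and the mixing time $N$ enters only in the last line. It also gives an exact identity for the limiting error where those proofs give an upper bound. The sum is still needed for a rate, as in Section 5, and for mixing times that grow with $n$, which [9] allows but Theorem 4.4 does not.

As in the theorem of [1], the two conditions are hypotheses, and they must be checked for the approximation method at hand.
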